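# On the anti-Wishart distribution for vectors with singular directions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yu and Zhang found the joint law of the inner products of $N$ independent, spherically symmetric vectors in $\mathbb R^M$ when $N>M$. For $M\ge7$ we replace the symmetry by an optimal condition on dimension. Suppose that, given its length, the direction of the $i$th vector has a law of Hausdorff dimension at least $M-1-c_i$, where $0\le c_i<1$. This law need not have a density. If $\sum_i c_i<M-1$, the distribution of the inner products is that of Yu and Zhang, with the same delta functions, multiplied by an integrable weight which is the limit of explicit group integrals. Whenever $\sum_i c_i\ge M-1$, there are examples for which no such weight exists, and we determine the smallest possible dimension of the distribution of the cosines. As a by-product, for $N>M\ge7$, the Falconer-type problem for congruence classes of $N$ points on the sphere has the exact threshold $(M-1)(1-1/N)$.

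## I. Introduction

Matrices of overlaps between random vectors occur as sample covariance matrices, as couplings in disordered magnets, and as tables of preferences in knowledge networks [1]. Let $x_1,\dots,x_N$ be independent, almost surely nonzero vectors in $\mathbb R^M$, and let $P$ be the law of the matrix

$$Y_{ij}=x_i\cdot x_j .$$

Wishart [2] computed $P$ for Gaussian vectors with $M\ge N$. In the anti-Wishart case $N>M$, the matrix has rank at most $M$ and its law is singular. Yu and Zhang [3] found this law when each $x_i$ has a spherical distribution $f_i(x_i\cdot x_i)$, where $f_i$ may be a delta function. With the constraints solved for the lower right block, as in [4], the law reads

$$P_0(\{Y_{ij}\})=\prod_{i=1}^N f_i(Y_{ii})\;\prod_{j=1}^M\frac{K_j}{2}\;\big(\det Y_{(M)}\big)^{\frac{M-N-1}{2}}\prod_{M<j\le k\le N}\delta\big(Y_{jk}-y_j^{T}Y_{(M)}^{-1}y_k\big).\tag{1}$$

Here $Y_{(M)}$ is the upper left $M\times M$ block, $y_j=(Y_{1j},\dots,Y_{Mj})^T$, and $K_j$ is the area of the unit sphere in $\mathbb R^j$.

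Gaussian and elliptical ensembles are treated in [4–7]. For arbitrary vectors with densities, one can average the joint density over the orthogonal group, a device that goes back to James [8]. This only changes the factor $\prod f_i$ in (1). If the directions of the vectors have no densities, that integral is no longer defined, and the delta functions in (1) need not account for all the singularities of $P$.

The closest earlier work on this question comes from Falconer's distance problem. Building on Mattila's integral [9], Greenleaf, Iosevich, Liu and Palsson [10] showed that the congruence classes of $N\le d+1$ points of a compact set in $\mathbb R^d$ have positive measure if the set has dimension greater than $d-(d-1)/N$. Chatzikonstantinou, Iosevich, Mkrtchyan and Pakianathan [11] treated all $N$, with the threshold $d-1/N$. On the sphere of dimension $d=M-1$, the method of [10] again gives $d-(d-1)/N$, as we recall at the end of Section III. We show that for $N>M\ge7$ the exact value is $d-d/N$. We do not know of an earlier sharp threshold for this problem.

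To state the result, write $\omega_i=x_i/|x_i|$, and let $\mu_{i,r}$ be the law of $\omega_i$ given $|x_i|=r$. The dimension $\dim\mu$ of a measure is the infimum of the Hausdorff dimensions of the Borel sets of positive measure. We assume that, for almost every value $r$ of $|x_i|$,

$$\dim\mu_{i,r}\ge M-1-c_i,\qquad 0\le c_i<1 .\tag{2}$$

From now on $P_0$ denotes the law of $Y$ when the lengths are kept and the directions are replaced by independent uniform ones. This is the law (1). The harmonic extension of $\mu_{i,r}$ to the unit ball is

$$U_{i,r}(x)=\int\frac{1-|x|^2}{|x-y|^M}\,d\mu_{i,r}(y).$$

For $0<\rho<1$ put

$$L_\rho(Y)=\int_{O(M)}\prod_{i=1}^N U_{i,|x_i|}(\rho\,g\omega_i)\,dg ,\tag{3}$$

where $dg$ is the Haar probability measure and $x_1,\dots,x_N$ are any vectors with Gram matrix $Y$. The choice of these vectors does not matter. Finally, let $\hat Y_{ij}=\omega_i\cdot\omega_j$ be the matrix of cosines. Under $P_0$ it has $D=N(M-1)-M(M-1)/2$ degrees of freedom.

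**Theorem.** *Let $N>M\ge7$, let $c_1,\dots,c_N\in[0,1)$, and put $c=\sum_i c_i$.*

*(a) If (2) holds and $c<M-1$, then $L_\rho$ converges in $L^1(P_0)$ to a function $L$ as $\rho\uparrow1$, and*

$$P(dY)=L(Y)\,P_0(dY).\tag{4}$$

*(b) If (2) holds, the law of $\hat Y$ has dimension at least $D-\max(0,\,c-M+1)$.*

*(c) If $c\ge M-1$, there are independent unit vectors satisfying (2) for which $P$ and $P_0$ are mutually singular and equality holds in (b).*

For spherical vectors $c_i=0$ and $U_{i,r}\equiv1$, so (4) reduces to (1). When all directions have densities, (4) is the classical group average. The new content is that (4) holds for singular directions, up to an exact threshold.

**Corollary.** *Let $N>M\ge7$, and let $P_0$ be the law (1) for unit vectors. If a compact set $E\subset S^{M-1}$ has Hausdorff dimension greater than $(M-1)(1-1/N)$, then the Gram matrices of $N$-tuples from $E$ form a set of positive $P_0$-measure. This fails for some compact set of dimension exactly $(M-1)(1-1/N)$.*

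Section II fixes the notation and states two lemmas. Section III derives the theorem from them, and the Appendix proves the lemmas.

## II. Two Lemmas

Put $d=M-1$ and $G=O(M)$. Let $\sigma$ be the uniform probability measure on $S=S^{M-1}$. The complex spherical harmonics of degree $\ell$ form an irreducible representation $H_\ell\subset L^2(\sigma)$ of $G$, of dimension $n_\ell\asymp(\ell+1)^{d-1}$.

We identify $u\wedge v$ with the skew matrix $uv^T-vu^T$. Exterior powers carry their Euclidean norms, so that $\langle A,u\wedge v\rangle=u^TAv$ and $\|A\|_{\rm op}\le|A|$ for skew $A$. The set

$$\mathcal G=\{u\wedge v:\ u,v\text{ orthonormal}\}$$

is the manifold of oriented planes, of dimension $2(M-2)$. We write $[J]$ for the plane of $J\in\mathcal G$, and $G_J=SO([J])\times O([J]^\perp)$ for the stabilizer of $J$. The sine of the larger principal angle between two planes is

$$\alpha(J,J')=\max\{\operatorname{dist}(x,[J]):\ x\in[J'],\ |x|=1\}.$$

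It is symmetric in $J$ and $J'$.

We use the coherent states of the sphere [12]. Let $Z$ be the set of $z\in\mathbb C^M$ with $z\cdot z=0$ and $|z|=1$, where the dot product is bilinear. Thus $z=(u+iv)/\sqrt2$ with $u,v$ orthonormal, and we put $J(z)=u\wedge v$. The group $G$ acts transitively on $Z$, and $dz$ denotes the invariant probability measure. For every $z\in\mathbb C^M$ with $z\cdot z=0$, the function

$$e_{\ell,z}(x)=\kappa_\ell\,(z\cdot x)^\ell$$

belongs to $H_\ell$. We choose $\kappa_\ell>0$ so that $\|e_{\ell,z}\|=|z|^\ell$. Note that $ge_{\ell,z}=e_{\ell,gz}$.

For $z\in Z$, this function is a wave running around the great circle in $[J(z)]$ with angular momentum $\ell J(z)$. The first lemma says that a product of such waves has almost no invariant part unless the angular momenta nearly cancel.

**Lemma 1.** *For $z_1,\dots,z_4\in Z$ and $\ell_1,\dots,\ell_4\ge1$,*

$$\Big\|\int_G\bigotimes_{i=1}^4 e_{\ell_i,gz_i}\,dg\Big\|\le\exp\Big(-\frac{|\sum_i\ell_iJ(z_i)|^2}{4\sum_i\ell_i}\Big).$$

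The second lemma bounds how often such a cancellation is possible.

**Lemma 2.** *Let $M\ge7$, $t_1,\dots,t_4\in[1,2]$ and $0<\eta<1/2$. Let $J_1,J_2,J_3\in\mathcal G$, and let $h$ be Haar distributed in $G_{J_1}$. Then*

$$\Pr\big\{\operatorname{dist}(t_1J_1+t_2\,hJ_2+t_3J_3,\ t_4\mathcal G)\le\eta\big\}\le\frac{C_M\,\eta^2\log(1/\eta)}{\alpha(J_1,J_2)^2\,\alpha(J_1,J_3)^2}.$$

## III. Derivation

We first fix the lengths and let the directions have laws $\mu_1,\dots,\mu_N$. A common rotation of the vectors does not change $Y$. We may therefore replace the product law by

$$\bar\mu=\int_G(g\mu_1)\times\dots\times(g\mu_N)\,dg ,$$

and our task is to compare $\bar\mu$ with $\sigma^N$. As in [9,10], we express an $L^2$ norm as an integral over the group. The new step is a sharp fourth moment bound for each factor of that integral.

*A single direction.* Let $0<b<1$, and let $\mu$ be a probability measure on $S$ with

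$$\mu(B(x,r))\le C_\mu\,r^{d-b}\qquad\text{for all }x\in S,\ r>0.\tag{5}$$

Write $\mu_\ell\in H_\ell$ for its harmonic components, which are real. For $R=1,2,4,\dots$ put

$$k_R(g)=\sum_{R\le\ell<2R}\langle\mu_\ell,g\mu_\ell\rangle .$$

The symbol $\lesssim$ allows constants depending on $M$, $N$, the exponents and $C_\mu$. The symbol $\lessapprox$ also allows a fixed power of $\log(2R)$. We shall prove

$$\int_G k_R(g)^4\,dg\lessapprox R^{4b-d}.\tag{6}$$

The heat kernel $p_t$ of $S$ acts on $H_\ell$ as multiplication by $e^{-t\ell(\ell+d-1)}$. For $0<t\le1$ it obeys the standard bounds [13]

$$p_t(x,y)\lesssim t^{-d/2}e^{-|x-y|^2/(5t)},\qquad p_t(x,y)\gtrsim t^{-d/2}\ \text{ if }|x-y|\le\sqrt t .\tag{7}$$

By (5) and (7), $\int p_{R^{-2}}(x,y)\,d\mu(y)\lesssim R^b$. Hence every measure $\nu$ with $0\le\nu\le\mu$ satisfies

$$\sum_{\ell<2R}\|\nu_\ell\|^2\lesssim\iint p_{R^{-2}}\,d\nu\,d\nu\lesssim R^b\,\nu(S).\tag{8}$$

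In particular $\|k_R\|_\infty\lesssim R^b$. In proving (6) we may thus assume that $R$ is large, and we set

$$\eta=R^{-1/2}\log R<1/2 .$$

*The distribution of great circles.* Define $a_\ell(z)=\sqrt{n_\ell}\,\langle\mu_\ell,e_{\ell,z}\rangle$. Its modulus depends only on $J(z)$. By Schur's lemma, $n_\ell$ times the average of the projections onto the vectors $e_{\ell,z}$ is the identity of $H_\ell$. Therefore

$$\langle\mu_\ell,g\mu_\ell\rangle=\int_Z a_\ell(z)\,\overline{a_\ell(g^{-1}z)}\,dz .\tag{9}$$

Consider the measure $dm=\sum_{R\le\ell<2R}|a_\ell(z)|^2dz$ on $Z$. We claim that for every $J_0\in\mathcal G$,

$$m\{z:\ \alpha(J_0,J(z))\le r\}\lesssim R^b\,r^{d-b-1},\qquad \eta\le r\le1 .\tag{10}$$

Let $\nu$ be the restriction of $\mu$ to the tube $\{x\in S:\operatorname{dist}(x,[J_0])\le2r\}$. The tube is covered by $O(1/r)$ balls of radius $O(r)$, so $\nu(S)\lesssim r^{d-b-1}$.

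A unit vector of $H_\ell$ is bounded pointwise by $\sqrt{n_\ell}$. Also, $|z\cdot x|$ is proportional to the length of the projection of $x$ on $[J(z)]$. Thus

$$|e_{\ell,z}(x)|\le\sqrt{n_\ell}\,\big(1-\operatorname{dist}(x,[J(z)])^2\big)^{\ell/2}.$$

If $z$ belongs to the set in (10) and $x$ lies outside the tube, this distance is at least $r\ge\eta$. The right side is then at most $\sqrt{n_\ell}\,e^{-(\log R)^2/2}$. On the set in (10) we may therefore replace $\mu$ by $\nu$ in the definition of $a_\ell$, with an error smaller than any power of $1/R$. We then extend the integration to all of $Z$ and apply (9), for $\nu$ and $g=1$, followed by (8). This proves (10).

Now put

$$w(z,z')=\max\{\eta,\alpha(J(z),J(z'))\}^{-2},\qquad I_{\ell\ell'}=\iint w(z,z')\,|a_\ell(z)|^2|a_{\ell'}(z')|^2\,dz\,dz' .$$

Since $d-b-1>2$, summing (10) over dyadic values of $r$ gives $\int w(z,z')\,dm(z')\lesssim R^b$. Also $m(Z)\lesssim R^b$. Hence

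$$\sum_{R\le\ell,\ell'<2R}I_{\ell\ell'}\lesssim R^{2b}.\tag{11}$$

*The fourth moment.* Fix $\ell_1,\dots,\ell_4\in[R,2R)$, and write $t_i=\ell_i/R$ and $J_i=J(z_i)$. By (9) and the invariance of $dz$,

$$\int_G\prod_{i=1}^4\langle\mu_{\ell_i},g\mu_{\ell_i}\rangle\,dg=\int_{Z^4}|\Psi|^2,\qquad \Psi(z_1,\dots,z_4)=\int_G\prod_{i=1}^4a_{\ell_i}(gz_i)\,dg .\tag{12}$$

Let $\chi$ be the indicator of the set where $|\sum_i t_iJ_i|\le\eta$. Since $\|\mu_\ell\|\le\sqrt{n_\ell}$, Lemma 1 shows that outside this set

$$|\Psi|\le n_{\ell_1}n_{\ell_2}n_{\ell_3}n_{\ell_4}\,e^{-(\log R)^2/32}.$$

This contribution is smaller than any power of $1/R$, even after summing over the $R^4$ choices of degrees.

To treat the remaining part, define the rotation invariant functions

$$\varphi_{ij}(z_i,z_j)=\int_G|a_{\ell_i}(gz_i)|^2\,|a_{\ell_j}(gz_j)|^2\,dg .$$

As in the classical $L^4$ estimates of Fourier restriction theory, we pair the four factors in two different ways. The Cauchy–Schwarz inequality gives both $|\Psi|^2\le\varphi_{12}\varphi_{34}$ and $|\Psi|^2\le\varphi_{13}\varphi_{24}$. Taking the geometric mean and applying Cauchy–Schwarz again,

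$$\int\chi|\Psi|^2\le\Big(\int\chi\,\varphi_{12}\varphi_{13}\Big)^{1/2}\Big(\int\chi\,\varphi_{42}\varphi_{43}\Big)^{1/2}.\tag{13}$$

In the first integral on the right, $z_4$ occurs only in $\chi$, which confines $J_4$ to a ball of radius at most $\eta$. Since $\mathcal G=-\mathcal G$,

$$\int\chi\,dz_4\lesssim\eta^{2(M-2)}\;\mathbf 1\{\operatorname{dist}(t_1J_1+t_2J_2+t_3J_3,\ t_4\mathcal G)\le\eta\}.$$

An element $h\in G_{J_1}$ multiplies $z_1$ by a phase, so $\varphi_{12}(z_1,hz_2)=\varphi_{12}(z_1,z_2)$. We may therefore replace $J_2$ by $hJ_2$ in the indicator and average over $h$. By Lemma 2, this average is

$$\lessapprox\eta^2\,w(z_1,z_2)\,w(z_1,z_3).$$

If one of the two angles is smaller than $\eta$, this bound is trivial, because its right side is at least $1$.

By transitivity, $\int\varphi_{12}(z_1,z_2)\,w(z_1,z_2)\,dz_2$ does not depend on $z_1$, and so it equals $I_{\ell_1\ell_2}$. The same holds for $z_3$. Since $2(M-2)+2=2d$, we obtain

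$$\int\chi\,\varphi_{12}\varphi_{13}\lessapprox\eta^{2d}I_{\ell_1\ell_2}I_{\ell_1\ell_3}\lessapprox R^{-d}I_{\ell_1\ell_2}I_{\ell_1\ell_3}.$$

The second integral in (13) is treated in the same way, with the indices $1$ and $4$ exchanged. Therefore

$$\int\chi|\Psi|^2\lessapprox R^{-d}\big(I_{\ell_1\ell_2}I_{\ell_3\ell_4}+I_{\ell_1\ell_3}I_{\ell_2\ell_4}\big).$$

Summing (12) over the four degrees and using (11) proves (6). Together with $\|k_R\|_\infty\lesssim R^b$, this gives

$$\|k_R\|_{L^p(G)}\lessapprox R^{\,b-d/p}\qquad(4\le p<\infty).\tag{14}$$

*Combining the $N$ directions.* Suppose that each $\mu_i$ satisfies (5) with an exponent $b_i\in(0,1)$, and put $B=\sum_i b_i$. Let $k_{i,R}$ be the function $k_R$ for $\mu_i$. Let $\Pi_R$ denote the projection onto the harmonics of degree less than $R$ in each of the $N$ variables. Averaging over $G$ is an orthogonal projection that commutes with $\Pi_R$, so

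$$\|\Pi_R\bar\mu\|^2_{L^2(\sigma^N)}=\int_G\prod_{i=1}^N\Big(1+\sum_{R'<R}k_{i,R'}(g)\Big)dg ,$$

where $R$ and $R'$ are powers of $2$.

Put $B'=\max(B,4)$ and $p_i=B'/b_i$. Then $p_i\ge4$ and $\sum_i1/p_i\le1$, and (14) reads

$$\|k_{i,R'}\|_{p_i}\lessapprox (R')^{\,b_i(1-d/B')}.$$

If $B<d$, all these exponents are negative. If $B>d$, they are positive and add up to $B-d$. Hölder's inequality now gives

$$\|\Pi_R\bar\mu\|^2\lesssim1\quad\text{if }B<d,\qquad\qquad \|\Pi_R\bar\mu\|^2\lessapprox R^{B-d}\quad\text{if }B>d .\tag{15}$$

In the first case the harmonic expansion of $\bar\mu$ converges in $L^2$, so $\bar\mu$ has a square integrable density.

In the second case we group the harmonics by their largest degree. For every $\varepsilon>0$,

$$\iint\prod_{i=1}^N p_t(\omega_i,\omega_i')\,d\bar\mu(\omega)\,d\bar\mu(\omega')\le1+\sum_Re^{-tR^2}\|\Pi_{2R}\bar\mu\|^2\lesssim t^{-(B-d+\varepsilon)/2}.$$

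By the lower bound in (7), the set $\{|\omega-\omega'|\le r\}$ has $\bar\mu\times\bar\mu$-measure $\lesssim r^{Nd-(B-d)-\varepsilon}$. Thus $\bar\mu$ has finite $s$-energy for every $s<Nd-(B-d)$, and

$$\dim\bar\mu\ge Nd-(B-d).\tag{16}$$

We next pass from (5) to the hypothesis $\dim\mu_i\ge d-c_i$. Choose $b_i\in(c_i,1)$. The lower local dimension of a measure is almost everywhere at least the dimension of the measure [14, Chapter 10]. Hence the sets

$$\{x:\ \mu_i(B(x,r))\le n\,r^{d-b_i}\text{ for all }r>0\},\qquad n=1,2,\dots,$$

exhaust $\mu_i$. It follows that $\mu_i$ is a countable mixture of probability measures satisfying (5) with exponent $b_i$. Then $\bar\mu$ is a countable mixture of measures of the kind just treated.

If $c<d$, we can arrange $B<d$. For any $c$, since $N>d$, we can also arrange that $B$ exceeds $d$ and is arbitrarily close to $\max(c,d)$. We conclude that

$$\bar\mu\ll\sigma^N\ \text{ if }c<d,\qquad\qquad\dim\bar\mu\ge Nd-\max(0,c-d)\ \text{ in all cases}.\tag{17}$$

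*Proof of (a).* Fix the lengths and take $\mu_i=\mu_{i,|x_i|}$. As a function on $S^N$, the integral (3) is the result of applying the Poisson kernel at radius $\rho$ to $\bar\mu$ in each variable. These kernels form an approximate identity. By (17), $L_\rho\,\sigma^N$ therefore tends to $\bar\mu$ in total variation.

We now pass to the Gram matrix and integrate over the lengths. Total variation distances are bounded, so dominated convergence shows that $L_\rho P_0\to P$ in total variation. Hence $L_\rho$ is Cauchy in $L^1(P_0)$, and its limit satisfies (4).

*Proof of (b).* Since $c_i<1$, the measures $\mu_i$ give no mass to hyperplane sections of $S$. So $\bar\mu$ is carried by the open set $\mathcal O\subset S^N$ on which $\omega_1,\dots,\omega_M$ are linearly independent. Send $\omega\in\mathcal O$ to the pair consisting of $\hat Y$ and the Gram–Schmidt frame of $\omega_1,\dots,\omega_M$. This is a diffeomorphism of $\mathcal O$ onto $\mathcal Y\times G$, where $\mathcal Y$ is a $D$-dimensional manifold of matrices. Consequently, for Borel sets $\mathcal E\subset\mathcal Y$,

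$$\dim_H\{\omega\in\mathcal O:\ \hat Y(\omega)\in\mathcal E\}=\dim_H\mathcal E+M(M-1)/2 .\tag{18}$$

By (17), a set $\mathcal E$ of dimension less than $D-\max(0,c-d)$ has conditional probability zero for almost all lengths. This proves (b).

*Proof of (c).* We use Cantor sets of parallels. They are a spherical counterpart of the planar product example of Erdoğan and Iosevich described in [10].

Choose a set $\mathcal D_i$ of positive integers with $(1-c_i)n-\sqrt n+O(1)$ elements in $[1,n]$. Let $\nu_i$ be the law of $\sum_{n\in\mathcal D_i}\epsilon_n2^{-n-1}$, where the $\epsilon_n$ are independent fair bits, and let $F_i\subset[0,1/2]$ be its support. For every $\varepsilon>0$, an interval of length $r$ has $\nu_i$-measure $\lesssim r^{1-c_i-\varepsilon}$. On the other hand, $F_i$ is covered by $o(r^{-(1-c_i)})$ such intervals as $r\to0$.

Fix $e_0\in S$. Let $\omega_i\cdot e_0$ have law $\nu_i$, and given this value let $\omega_i$ be uniform on the corresponding parallel. A ball of radius $r$ then has probability $\lesssim r^{d-c_i-\varepsilon}$, so (2) holds. The configuration lies in the compact, $G$-invariant set

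$$\Gamma=\{\omega\in S^N:\ \text{for some }e\in S,\ \ \omega_i\cdot e\in F_i\text{ for all }i\}.$$

Approximate $e$ by a point of an $r$-net of $S$, which has $O(r^{-d})$ points. We see that the number of balls of radius $r$ needed to cover $\Gamma$ is at most

$$O(r^{-d})\prod_{i=1}^N o\big(r^{-(d-c_i)}\big)=o\big(r^{-(Nd+d-c)}\big).$$

If $c\ge d$, it follows that $\sigma^N(\Gamma)=0$ and $\dim_H\Gamma\le Nd-(c-d)$. A Gram matrix determines its vectors up to the action of $G$. So the image of $\Gamma$ has $P$-measure $1$ and $P_0$-measure $0$. By (18), the image of $\Gamma\cap\mathcal O$ has dimension at most $D-(c-d)$. This proves (c). ∎

*Proof of the Corollary.* By Frostman's lemma, $E$ carries a probability measure satisfying (5) with some $b<d/N<1$. Apply (a) to $N$ independent vectors with this law. For the second assertion, take the set of parallels above with all $c_i=d/N$. It has dimension $d-d/N$. ∎

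We close with a comparison and a count. If one uses only the second moment, Schur orthogonality gives

$$\int_G k_R^2\,dg=\sum_{R\le\ell<2R}\|\mu_\ell\|^4/n_\ell\lesssim R^{2b-(d-1)}.$$

This is the spherical form of the argument in [10]. For equal $c_i$ and every $M\ge3$, it yields (4) when $c<M-2$. The estimate (6) supplies the remaining range $M-2\le c<M-1$. Our proof of Lemma 2 needs $M\ge7$, and we do not settle that range for $3\le M\le6$.

The value $M-1$ can be read off from the degrees of freedom. In (1) the cosines obey $(N-M)(N-M+1)/2$ constraints. The sets of parallels remove $c$ further dimensions from the directions. The matrix $Y$ does not record the axis $e$, and the freedom to choose this axis restores up to $M-1$ of them. The theorem says that no ensemble satisfying (2) loses more. For $N>M\ge7$, the largest possible codimension of the law of the $N(N-1)/2$ cosines is therefore exactly

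$$\frac{(N-M)(N-M+1)}{2}+\max\Big(0,\ \sum_i c_i-M+1\Big).$$

## Appendix

**Proof of Lemma 1.** We use the observation, familiar from the work of Kempf and Ness [15], that the invariant part of a vector is unchanged by the complexified group. Let $A$ be a real skew matrix. For $s\in\mathbb C$, the matrix $e^{sA}$ preserves the equation $z\cdot z=0$. The function

$$s\mapsto\int_G\bigotimes_i e_{\ell_i,\,ge^{sA}z_i}\,dg$$

is entire, and it is constant for real $s$ by the invariance of $dg$. Hence it is constant. Evaluating it at $s=\mathrm i=\sqrt{-1}$ bounds the norm in the lemma by $\prod_i|e^{\mathrm iA}z_i|^{\ell_i}$.

The matrix $\mathrm iA$ is Hermitian, with spectrum in $[-|A|,|A|]$. For $z=(u+\mathrm iv)/\sqrt2\in Z$ we have

$$\bar z^{\,T}(\mathrm iA)z=-u^TAv=-\langle A,J(z)\rangle .$$

Hoeffding's lemma, applied to the spectral measure of $\mathrm iA$ in the state $z$, gives

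$$|e^{\mathrm iA}z|^2=\bar z^{\,T}e^{2\mathrm iA}z\le\exp\big(-2\langle A,J(z)\rangle+2|A|^2\big).$$

Put $\zeta=\sum_i\ell_iJ(z_i)$ and $\Lambda=\sum_i\ell_i$. The norm is then at most $\exp(-\langle A,\zeta\rangle+\Lambda|A|^2)$. The choice $A=\zeta/(2\Lambda)$ proves the lemma. ∎

**Proof of Lemma 2.** Constants now depend only on $M$, and we may assume that both angles in the statement are positive. Put $T=[J_1]$ and $Q=T^\perp$. Using principal angles, we write $V=hJ_2$ as

$$V=x\wedge y,\qquad x=\sqrt{1-\alpha^2}\,p+\alpha q,\qquad y=\sqrt{1-\beta^2}\,p'+\beta q' .$$

Here $(p,p')$ is an orthonormal basis of $T$, and $(q,q')$ is an orthonormal pair in $Q$. The numbers $\alpha=\alpha(J_1,J_2)\ge\beta\ge0$ do not depend on $h$. The vector $p'$ is uniform on the unit circle of $T$ and determines $p$. The pair $(q,q')$ is uniform and independent of $p'$.

We write the fixed form $J_3=x_0\wedge y_0$ in the same way, with data $\alpha_0,\beta_0,p_0,p_0',q_0,q_0'$. In particular $\alpha_0=\alpha(J_1,J_3)$. Put $W=t_1J_1+t_3J_3$.

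Every $X\in t_4\mathcal G$ satisfies $X\wedge X=0$ and $|X|=t_4$. Moreover $V\wedge V=0$, $|V|=1$, and $\langle J_1,V\rangle$ does not depend on $h$. The event in the lemma therefore implies

$$|W\wedge W+2t_2\,W\wedge V|\lesssim\eta ,\tag{19}$$

$$\langle J_3,V\rangle\ \text{ lies in a fixed interval of length }O(\eta).\tag{20}$$

We first condition on $p'$ and $q'$. Then $y$ is fixed, and $q$ is uniform on the unit sphere of $Q'=Q\cap q'^{\perp}$, a space of dimension $M-3\ge4$. Define

$$\tau=\operatorname{dist}\big(q',\operatorname{span}(q_0,q_0')\big),\qquad\lambda=|W\wedge y|,\qquad\gamma=\text{the projection of }J_3y\text{ on }Q' .$$

Almost surely $\tau>0$, and $Q''=Q\cap\{q',q_0,q_0'\}^\perp$ has dimension $M-5\ge2$. Let $q''$ be the projection of $q$ on $Q''$.

The form $W$ and the vectors $y$ and $x-\alpha q''$ are built from vectors orthogonal to $Q''$. So the component of the form in (19) that involves $Q''$ is $2t_2\alpha\,W\wedge q''\wedge y$, which has norm $2t_2\alpha\lambda|q''|$. Thus (19) implies

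$$|q''|\lesssim\eta/(\alpha\lambda).$$

Next, $\langle J_3,V\rangle=x\cdot J_3y$ equals $\alpha\,q\cdot\gamma$ plus a term that does not depend on $q$. So (20) confines $q\cdot\gamma$ to an interval of length $O(\eta/\alpha)$. Note that $\gamma\perp Q''$, because $J_3y\perp Q''$.

On the unit sphere of a space of dimension at least $4$, any two orthonormal coordinates have a bounded joint density. We may take both coordinates in $Q''$, or one in $Q''$ and one along $\gamma$. The conditional probability $\pi$ of the event therefore satisfies both

$$\pi\lesssim\Big(\frac{\eta}{\alpha\lambda}\Big)^2\qquad\text{and}\qquad\pi\lesssim\min\Big(1,\frac{\eta}{\alpha\lambda}\Big)\,\frac{\eta}{\alpha|\gamma|}.\tag{21}$$

It remains to bound $\lambda$ and $|\gamma|$ from below. Put $\theta=\beta+\beta_0+|p'\cdot p_0|$. We claim that

$$\lambda\gtrsim\alpha_0\,\tau\,\theta .\tag{22}$$

Since $Wq_0=t_3J_3q_0=-t_3\alpha_0y_0$, we have $|W|\ge\alpha_0$. The form $W$ is built from vectors of $T+\operatorname{span}(q_0,q_0')$, and the component of $y$ orthogonal to this space has length $\beta\tau$. Hence

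$$\lambda\ge\beta\tau|W|\ge\alpha_0\tau\beta .$$

This proves (22) if $\beta>1/2$, because $\theta\le3$. It also gives

$$\sqrt{1-\beta^2}\;|W\wedge p'|\le\lambda+\beta|W|\le2\lambda/\tau .$$

Because $J_1\wedge p'=0$ and $\beta_0\le\alpha_0\le1$,

$$|W\wedge p'|=t_3\operatorname{dist}(p',[J_3])=t_3\sqrt{\alpha_0^2(p'\cdot p_0)^2+\beta_0^2(p'\cdot p_0')^2}\ \ge\ \frac{\alpha_0}{2}\big(|p'\cdot p_0|+\beta_0\big).$$

The last three displays prove (22) for $\beta\le1/2$ as well.

Set $\xi=\eta/(\alpha\alpha_0\tau)$. If $\theta\ge1/4$, then (22) and the first bound in (21) give $\pi\lesssim\xi^2$. If $\theta<1/4$, then

$$|y\cdot y_0|\ge\sqrt{1-\beta^2}\sqrt{1-\beta_0^2}\;|p'\cdot p_0'|-\beta\beta_0\ge(15/16)^{3/2}-1/16>1/2 .$$

The projection of $J_3y$ on $Q$ is

$$v=\alpha_0(y_0\cdot y)\,q_0-\beta_0(x_0\cdot y)\,q_0' ,$$

so $|v|\ge\alpha_0/2$. Since $v\in\operatorname{span}(q_0,q_0')$, we have $|v\cdot q'|\le|v|\sqrt{1-\tau^2}$. Hence $|\gamma|\ge\tau|v|\ge\alpha_0\tau/2$, and we use the second bound in (21) together with (22). In both cases,

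$$\pi\lesssim\xi^2+\xi\,\min\big(1,\ \xi/|p'\cdot p_0|\big).$$

We average over $p'$ on the circle. Since $\xi\ge\eta$, the result is

$$\lesssim\xi^2\log(1/\eta)=\frac{\eta^2\log(1/\eta)}{\alpha^2\alpha_0^2\,\tau^2}.$$

Finally, $\tau$ is the length of the projection of the uniform unit vector $q'\in Q$ on a subspace of dimension $M-4\ge3$. Thus $\tau^{-2}$ has a finite mean, depending only on $M$. Averaging over $q'$ completes the proof. ∎
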